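# Optimal Stability and Competitiveness for Black-Box Policies with Model-Based Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned policy for a nonlinear system may be nearly optimal or destabilizing, and a controller that holds only a linear model cannot tell which in advance. Li et al. (2022) combined the two and obtained a bounded competitive ratio when both the Lipschitz constant $C_\ell$ of the model error and the error $\varepsilon$ of the learned policy are small. We determine the best possible guarantees in their model. Our *monitored policy* is exponentially stabilizing, uniformly over all black boxes, for every $C_\ell$ at which any deterministic controller can guarantee stability. Throughout this range, given $C_\ell$ but not $\varepsilon$, its competitive ratio is $1+O(C_\ell\min\{\varepsilon,C_\ell\})$ for all $\varepsilon$. We prove a matching lower bound, which also holds for randomized policies. We also find the optimal ratio when the model error is smooth and when only an upper bound on $C_\ell$ is known. For small model errors, the policy never costs more than the black box itself.

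***Keywords:*** black-box policy, nonlinear control, competitive ratio, robust stabilizability

## 1 Introduction

Learned controllers are often deployed as black boxes, which can be queried but cannot be verified or retrained. The operator usually has a rough linear model as well. Li, Yang, Qu, Lin, Low and Wierman [1] formalized this situation through the system

$$x_{t+1}=Ax_t+Bu_t+f_t(x_t,u_t),\qquad t\ge0, \tag{1}$$

controlled along a single trajectory with quadratic costs. The matrices $A,B$ are known. The residuals $f_t$ are unknown, $C_\ell$-Lipschitz, and zero at the origin. At a state $x$, the black box proposes an action within $\varepsilon\|x\|$ of the optimal one, where $\varepsilon$ is also unknown.

The policy of [1] shifts weight gradually from the black box to the linear quadratic regulator (LQR). Their main theorem states that it is exponentially stabilizing for small $C_\ell$. If $\varepsilon$ is also small, its competitive ratio is at most

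$$(1-\lambda)\,O(\overline{\mathsf{CR}}_{\rm model})+O\big(1/(1-O(\varepsilon))\big)+O(C_\ell\|x_0\|), \tag{2}$$

where $\lambda$ is the limiting weight of the black box and $\overline{\mathsf{CR}}_{\rm model}$ is a system constant.

To our knowledge this remains the best guarantee for the model, and it has several limitations. The bound does not approach $1$ for a perfect black box: the constant produced by its proof is at least $5$. It grows with $\|x_0\|$ and does not cover large $\varepsilon$. The accompanying stability estimate deteriorates with $\varepsilon$, and the condition on $C_\ell$ is only sufficient. This leads to the following question.

*How much nonlinearity can be tolerated, and what is the smallest achievable competitive ratio as a function of $C_\ell$ and $\varepsilon$?*

**Contributions.** We answer the first part exactly and the second up to a constant factor in the excess over $1$. We begin with a negative result: a stabilizing policy cannot in general promise to cost no more than the black box (Theorem 1). We then give a policy that follows the black box until its actions prove it suboptimal (Algorithm 1). Let $L^*$ be the robust stabilizability radius of $(A,B)$, defined in Section 2.

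**Theorem (Informal).** *(a) For $C_\ell<L^*$, the monitored policy is exponentially stabilizing, with constants independent of the black box. For $C_\ell\ge L^*$, no deterministic policy guarantees stability. (b) Given $C_\ell<L^*$, the policy satisfies*

$$\mathsf{CR}(\varepsilon)=1+O\big(C_\ell\min\{\varepsilon,C_\ell\}\big)\qquad\text{for all }\varepsilon\in[0,\infty]\text{ and }x_0\neq0. \tag{3}$$

*Whenever $Ax_0\ne0$, this order is optimal among all online policies.*

Thus exact optimality for a perfect black box is compatible with uniform stability for an arbitrary one. The formal statements (Theorems 2–5) also give the price of overestimating $C_\ell$. They show that $\|x_0\|$ enters the optimal ratio only when the curvature of the residuals is bounded.

The analysis rests on three facts.

- A feedback that robustly stabilizes (1) also stabilizes the difference of two trajectories. This yields sensitivity bounds for the optimal cost for all $C_\ell<L^*$, without differentiability.
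- The orthogonality relation of the linear problem survives, up to an $O(C_\ell)$ error, for trajectories and for their differences.
- A residual can move the optimal action and create a sharp corner in the cost there, while leaving the value function unchanged. This gives the lower bound.

**Related work.** The closest result is [1]. The table compares it with ours. Our proofs use none of its statements.

| | Li et al. [1] | This work |
|---|---|---|
| Range of $C_\ell$ | Small-gain condition for the LQR | $C_\ell<L^*$, necessary and sufficient |
| Stability constants | Depend on $\varepsilon$ | Independent of the black box |
| Range of $\varepsilon$ for the ratio | Small | $[0,\infty]$ |
| Competitive ratio | (2) | (3), equal to $1$ at $\varepsilon=0$ |
| Lower bound on the ratio | None | Matching |

*Learning-augmented control.* Untrusted predictions of disturbances or model parameters are studied in [2, 3], with a tight bound for linear dynamics in [3]. The projection policy of [4] trades consistency against robustness in finite-horizon decision processes with compact action sets and Lipschitz costs. Shen, Wierman and Qu [5] combine controllers in a disturbance-response parameterization and bound regret. These works do not determine the competitive ratio for (1).

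*Switching to a fallback controller.* Supervising an uncertified controller is an established idea [6, 7, 10]. Lu and Mo switch when the state is large [8] or when the proposed action is far from the fallback action [9], and they bound the resulting loss for stochastic linear systems. Our two tests are of these types. Our contribution is to calibrate them so that they give the optimal order of the competitive ratio under adversarial nonlinear residuals.

*Control with an inexact model.* For linear systems, certainty equivalence loses only to second order in the model error [11]. Qu et al. [12] study policy search under small smooth residuals. Moldenhauer et al. [13] analyze optimal control under proportional plant-model mismatch. None of these involves an untrusted policy.

*Classical tools.* Our characterization of $L^*$ adapts the set iterations of Bertsekas [14] and Blanchini [15]. We also use the performance difference identity [16], decay estimates derived from cost bounds [17], tracking as in tube-based control [18], symmetric perturbations from semiconcavity theory [19], and switching through a list of controllers [21]. Designing dynamics around a prescribed value function is the converse approach of [20].

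## 2 Background and Model

Write $z=(x,u)\in\mathbb R^n\times\mathbb R^m$ and $c(z)=x^\top Qx+u^\top Ru$. Starting from $x_0\ne0$, the goal is to minimize $\sum_{t\ge0}c(z_t)$ subject to (1). The norm $\|\cdot\|$ is Euclidean, and $\|x\|_X^2=x^\top Xx$. We keep the two assumptions of [1].

**Assumption 1 (Lipschitz residuals).** Each $f_t$ is $C_\ell$-Lipschitz and $f_t(0)=0$.

**Assumption 2 (Stabilizability and costs).** The pair $(A,B)$ is stabilizable, and $Q,R\succeq\sigma I$ with $\sigma>0$.

Let $\mathcal F(C_\ell)$ be the set of sequences $f=(f_t)$ satisfying Assumption 1. Let $\mathcal F(C_\ell,M)$ be the subset in which every $f_t$ has an $M$-Lipschitz Jacobian. We set $\mathcal F(C_\ell,\infty)=\mathcal F(C_\ell)$, so $M=\infty$ is the model of [1].

**Model-based advice.** Let $P\succeq Q$ be the stabilizing solution of the discrete algebraic Riccati equation, and put $H=R+B^\top PB$ and $K=H^{-1}B^\top PA$. Completing the square gives

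$$c(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+Kx\|_H^2. \tag{4}$$

The LQR is the feedback $u=-Kx$. For residuals too large for the LQR, we use more general feedbacks derived from the same model.

**Definition 1.** An *$L$-certificate* consists of a norm $|\cdot|$ on $\mathbb R^n$, a number $\gamma\in(0,1)$, and a map $\kappa:\mathbb R^n\to\mathbb R^m$ with $\|\kappa(x)\|\le k\|x\|$ for some constant $k$, such that

$$|Ax+B\kappa(x)+w|\le\gamma|x|\qquad\text{whenever }\|w\|\le L\|(x,\kappa(x))\|. \tag{5}$$

The *stabilizability radius* $L^*$ is the supremum of all $L$ that admit a certificate.

The radius depends only on $(A,B)$. It is at most $1$, since for $L\ge1$ a suitable $w$ prevents $\|x\|$ from decreasing. Put

$$p=\|P\|/\sigma\ge1,\qquad \delta(L)=p\,(2L+L^2),$$

and define $L_0>0$ by $\delta(L_0)=1/(6\sqrt p)$. By Lemma 1 below, the LQR gives a certificate whenever $\delta(L)<1$. Hence $L_0<L^*$.

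Let $L_j=L^*-2^{-j}(L^*-L_0)$. For each $j\ge0$, fix an $L_j$-certificate $(|\cdot|_j,\gamma_j,\kappa_j)$, with $\kappa_0(x)=-Kx$. Fix $\Gamma_j>\sigma$ such that $\kappa_j$ costs at most $\Gamma_j\|x\|^2$ from every $x$ and for every $f\in\mathcal F(L_j)$. Such a number exists by (5). We take $\Gamma_0=2\|P\|$, which Lemma 1 permits.

**Black-box policy.** A black box is any sequence of maps $\widehat\pi_t:\mathbb R^n\to\mathbb R^m$. It may vary with time, although our lower bounds use only time-invariant ones, as in [1]. For $C_\ell<L^*$, an optimal policy $(\pi_t^*)$ that knows $f$ exists (Lemma 3).

**Definition 2 ([1]).** The black box is *$\varepsilon$-consistent* if, for some optimal policy, $\|\widehat\pi_t(x)-\pi_t^*(x)\|\le\varepsilon\|x\|$ for all $t$ and $x$. The value $\varepsilon=\infty$ imposes no restriction.

**Performance metrics.** An online policy knows $A,B,Q,R$ and the black box, and it observes the states. Let $\mathsf{ALG}$ be its cost, taken in expectation if the policy is randomized. Let $\mathsf{OPT}$ be the optimal cost given $f$. Let $\mathsf{BB}\in(0,\infty]$ be the cost of running the black box alone.

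**Definition 3.** For fixed $x_0$, the *competitive ratio* $\mathsf{CR}(\varepsilon;C_\ell,M)$ is the supremum of $\mathsf{ALG}/\mathsf{OPT}$ over all $f\in\mathcal F(C_\ell,M)$ and all $\varepsilon$-consistent black boxes.

## 3 Warm-up: Never Doing Worse than the Black Box

A natural goal is to stabilize the system while guaranteeing $\mathsf{ALG}\le\mathsf{BB}$. This can be impossible even when the system is robustly stabilizable.

**Theorem 1.** *Let $A=B=Q=R=1$. Then $L^*=1/\sqrt2$. There is a linear black box for which no deterministic online policy achieves both $x_t\to0$ and $\mathsf{ALG}\le\mathsf{BB}$ for all $f\in\mathcal F(1/2)$.*

The proof is in Appendix B. The obstacle is that a black box with a poor record may still be optimal from now on. We therefore compare regrets instead of costs. The black box is dropped once its past mistakes are large enough to pay, up to a constant factor, for the whole future cost of the fallback.

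## 4 Monitored Control

The policy has one parameter, a *trust level* $\bar L\in[0,L^*)$. This is the largest Lipschitz constant for which a perfect black box is guaranteed to be followed. Stability does not require $\bar L$ to be a correct bound on $C_\ell$.

> **Algorithm 1: Monitored policy**
>
> **Data:** $A,B,Q,R,\bar L$.
>
> Set $\bar\jmath=\min\{j:L_j\ge\bar L\}$, $\Gamma=\Gamma_{\bar\jmath}$ and $\beta=1-\sigma/\Gamma$.
>
> **For** $t=0,1,\dots$
>
> 1. Query $\widehat u_t=\widehat\pi_t(x_t)$.
> 2. *Envelope test:* check that $c(x_t,\widehat u_t)\le2\Gamma\beta^t\|x_0\|^2$.
> 3. *Deviation test* (only if $\bar\jmath=0$): check that $\|\widehat u_t+Kx_t\|_H\le3\delta(\bar L)\|x_t\|_P$.
> 4. If no test has failed so far, play $u_t=\widehat u_t$.
> 5. Otherwise play $u_t=\kappa_{j_t}(x_t)$, where $j_t$ is the least $j$ such that $\|x_{s+1}-Ax_s-Bu_s\|\le L_j\|z_s\|$ for all $s<t$.

### 4.1 Theoretical guarantees

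Let $J$ be the least index with $L_J\ge\max\{C_\ell,\bar L\}$. Below, $C$ denotes a constant that depends only on $A,B,Q,R$ and the data fixed in Section 2 for indices $j\le J$. It is therefore independent of $f$, $\varepsilon$, $M$, $x_0$ and the black box. It is uniform for $C_\ell$ and $\bar L$ in any compact subset of $[0,L^*)$.

**Stability.** The first guarantee covers the largest possible range of $C_\ell$.

**Theorem 2.**

*(a) Let $C_\ell<L^*$. For every $\bar L\in[0,L^*)$ and every black box, Algorithm 1 satisfies*

$$\|x_t\|\le C\gamma^t\|x_0\|\qquad\text{and}\qquad\mathsf{ALG}\le C\cdot\mathsf{OPT},$$

*where $\gamma<1$ depends on the same quantities as $C$.*

*(b) Let $C_\ell\ge L^*$. There is an $x_0$ such that, for every deterministic online policy and every black box, some $f\in\mathcal F(C_\ell)$ keeps $\|x_t\|\ge1$ for all $t$.*

**Competitiveness.** When the trust level is valid, the regret of the policy is controlled both by the regret of the black box and by $\bar L^2$. For $M=\infty$, a minimum involving $M$ is read as its other entry.

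**Theorem 3.** *Let $C_\ell\le\bar L<L^*$. For every black box, Algorithm 1 satisfies*

$$\mathsf{ALG}-\mathsf{OPT}\le C\min\{\mathsf{BB}-\mathsf{OPT},\ \bar L^2\,\mathsf{OPT}\}. \tag{6}$$

*For all $\varepsilon,M\in[0,\infty]$, with $\mu=\min\{\varepsilon,\bar L\}$,*

$$\mathsf{CR}(\varepsilon;C_\ell,M)\le1+C\Big(\mu^2+\min\big\{C_\ell\,\mu,\ M\|x_0\|\,\mu^2\big\}\Big). \tag{7}$$

Taking $\bar L=C_\ell$ and $M=\infty$ gives (3). By Theorem 1, the factor in front of $\mathsf{BB}-\mathsf{OPT}$ cannot be $1$ over the whole range. For small trust levels it is $1$, and all constants are explicit.

**Theorem 4.** *Let $C_\ell\le\bar L\le L_0$. For every black box, Algorithm 1 satisfies*

$$\mathsf{ALG}\le\min\left\{\mathsf{BB},\ \frac{\mathsf{OPT}}{1-18p\,\delta(\bar L)^2}\right\}\le2\,\mathsf{OPT}.$$

*If the black box is $\varepsilon$-consistent, then also $\mathsf{ALG}\le\mathsf{OPT}/(1-b)$ whenever*

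$$b:=\frac{4\delta(C_\ell)\sqrt{\|P\|\|H\|}\,\varepsilon+\|H\|\varepsilon^2}{\sigma\,(1-\delta(C_\ell))}<1 .$$

**Optimality.** The lower bounds hold for each system with $A\ne0$, and they use only smooth, time-invariant residuals.

**Theorem 5.** *Suppose $Ax_0\ne0$. There is a constant $c_0>0$, depending only on $A,B,Q,R$ and $x_0/\|x_0\|$, with the following property. Let $C_\ell\le\bar L<L^*$, $\varepsilon\in[0,\infty]$ and $1\le M\|x_0\|\le\infty$. Every randomized online policy satisfies:*

*(a) With $\nu=\min\{\varepsilon,C_\ell\}$,*

$$\mathsf{CR}(\varepsilon;C_\ell,M)\ge1+c_0\min\{C_\ell\nu,\ M\|x_0\|\nu^2\}.$$

*(b) With $\mu=\min\{\varepsilon,\bar L\}$,*

$$\big[\mathsf{CR}(0;\bar L,M)-1\big]+\big[\mathsf{CR}(\varepsilon;0,M)-1\big]\ge c_0\mu^2 .$$

Part (a) with $M=\infty$ matches (3), even for policies that are told $\varepsilon$. Part (b) shows that no single policy attains (3) for all $C_\ell$ at once, so a parameter such as $\bar L$ is necessary.

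Together, the two parts show that (7) has the optimal order, under the hypotheses of Theorem 5, among policies with $\mathsf{CR}(0;\bar L,M)=1$. Part (b) supplies the term $\mu^2$. If $\mu\le C_\ell$, then $\nu\ge\mu$ and part (a) supplies the other term. If $\mu>C_\ell$, the other term is at most $\mu^2$.

Theorem 2 is proved in Appendix C, Theorems 3 and 4 in Appendix D, and Theorem 5 in Appendix E.

## 5 Practical Implementation and an Example

### 5.1 Choosing the certificates

In the setting of Theorem 4, the policy needs only the Riccati solution. More generally, a finite list of certificates with levels $L_0<\dots<L_N$ gives the same upper bounds, with the same proofs, for $C_\ell,\bar L\le L_N$.

Standard $\mathcal H_\infty$ synthesis provides such certificates. Suppose $X\succ0$ and $K'$ make the quadratic form

$$\|(A-BK')x+w\|_X^2-\|x\|_X^2+L^2\|(x,K'x)\|^2-\|w\|^2$$

negative definite in $(x,w)$. Then $\|\cdot\|_X$ and $\kappa(x)=-K'x$ satisfy (5) for some $\gamma<1$. Near $L^*$ we allow general norms and nonlinear feedbacks, and we do not claim that these can be computed efficiently.

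### 5.2 Comparing the admissible ranges

Let $F=A-BK$, with $\|F^t\|\le C_F\rho^t$ and $\rho\in(0,1)$. The stability theorem of [1] assumes

$$C_\ell<\frac{1-\rho}{C_F(1+\|K\|)}. \tag{8}$$

For every $L$ below the right side, the LQR and the norm $|x|=\sup_t\rho^{-t}\|F^tx\|$ satisfy (5) with $\gamma=\rho+C_FL(1+\|K\|)<1$. So (8) implies $C_\ell<L^*$.

The ratio between the two thresholds is unbounded. For $A=B=Q=1$, the Riccati equation reads $P^2=R+P$, so $K=1/P<R^{-1/2}$. Since $\rho\ge1-K$ and $C_F\ge1$, condition (8) forces $C_\ell<R^{-1/2}$. In contrast, $L^*=1/\sqrt2$ for every $R$.

## 6 Concluding Remarks

We have identified the exact range of nonlinearity in which a black-box policy can be equipped with a deterministic stability guarantee, and the optimal order of the competitive ratio in that range. The constants in our upper and lower bounds differ, and the upper ones may grow as $\bar L$ approaches $L^*$. Their sharp values remain open. We have also not settled whether randomization enlarges the stabilizable range against residuals fixed in advance.

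## Appendix A: Notation and Useful Lemmas

For $z=(x,u)$ we write $v=u+Kx$ and $y=Ax+Bu$. For square-summable sequences, set

$$\langle z,z'\rangle_c=\sum_t\big(x_t^\top Qx_t'+u_t^\top Ru_t'\big),\qquad \|z\|_c^2=\langle z,z\rangle_c .$$

Thus $\|z\|_c^2$ is the total cost of $z$. The constant $C$ may change from line to line.

**Lemma 1.** *Suppose $\|w\|\le L\|z\|$ and $\|v\|_H\le r\|x\|_P$, where $pr^2\le1$. Then*

$$\|y+w\|_P^2\le\|x\|_P^2-\big(1-\delta(L)-pr^2\big)c(z).$$

*In particular, if $\delta(L)<1$, the LQR and $\|\cdot\|_P$ give an $L$-certificate, and the LQR costs at most $\|x\|_P^2/(1-\delta(L))$ from $x$ for every $f\in\mathcal F(L)$.*

*Proof.* We have $\|x\|_P^2\le p\,c(z)$ and $\|w\|_P^2\le pL^2c(z)$. By (4),

$$\|y\|_P^2\le\|x\|_P^2-(1-pr^2)c(z)\le p\,c(z).$$

Hence $\|y+w\|_P^2\le\|y\|_P^2+\delta(L)c(z)$, which gives the inequality. For the last claims take $r=0$. The bound $c(z)\ge\|x\|_P^2/p$ gives contraction, and summing over time gives the cost bound. ∎

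Call a square-summable sequence $z$ an *$L$-path* if $w_t:=x_{t+1}-y_t$ satisfies $\|w_t\|\le L\|z_t\|$ for all $t$. For $f\in\mathcal F(L)$, every finite-cost trajectory of (1) is an $L$-path. So is the difference of two such trajectories under the same $f$.

**Lemma 2 (Approximate orthogonality).** *Any two $L$-paths satisfy*

$$\Big|\langle z,z'\rangle_c-x_0^\top Px_0'-\sum_tv_t^\top Hv_t'\Big|\le\delta(L)\,\|z\|_c\|z'\|_c .$$

*Proof.* Polarize (4), substitute $y_t=x_{t+1}-w_t$ and $y_t'=x'_{t+1}-w'_t$, and sum over $t$. After telescoping, the expression inside the absolute value equals

$$\sum_t\big(w_t^\top Px_{t+1}'+x_{t+1}^\top Pw_t'-w_t^\top Pw_t'\big).$$

Now apply the Cauchy–Schwarz inequality, using $\sum_t\|z_t\|^2\le\|z\|_c^2/\sigma$ and the same bound for $z'$. ∎

Let $V_t(x)$ be the infimum of the cost from state $x$ at time $t$. Define the *advantage*

$$a_t(x,u)=c(x,u)+V_{t+1}\big(Ax+Bu+f_t(x,u)\big)-V_t(x)\ge0 .$$

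**Lemma 3.** *Let $f\in\mathcal F(L_j)$. Then $\sigma\|x\|^2\le V_t(x)\le\Gamma_j\|x\|^2$, and the infimum is attained. Every trajectory from $x_0$ satisfies*

$$\sum_tc(z_t)=\mathsf{OPT}+\sum_ta_t(z_t). \tag{9}$$

*If $a_t(z_t)\le b\,c(z_t)$ for all $t$, with $b<1$, then its cost is at most $\mathsf{OPT}/(1-b)$.*

*Proof.* The bounds on $V_t$ follow from the first stage cost and the definition of $\Gamma_j$. Along a minimizing sequence of trajectories each coordinate is bounded, so a subsequence converges coordinatewise. The limit is a trajectory by continuity, and it is optimal by Fatou's lemma.

Telescoping gives

$$\sum_{t<T}c(z_t)+V_T(x_T)=\mathsf{OPT}+\sum_{t<T}a_t(z_t).$$

The left side lies between $\sum_{t<T}c(z_t)$ and the total cost, so letting $T\to\infty$ proves (9). Under the last hypothesis, the same identity gives $(1-b)\sum_{t<T}c(z_t)\le\mathsf{OPT}$ for all $T$. ∎

**Lemma 4 (Sensitivity).** *Let $f\in\mathcal F(C_\ell,M)$ with $C_\ell\le L_J$. Let $u^*$ be an optimal action at $(t,x)$, and let $\eta\in\mathbb R^m$.*

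*(a) If $C_\ell\le L_0$, then with $\delta=\delta(C_\ell)$,*

$$a_t(x,u^*+\eta)\le\frac{4\delta\|x\|_P\|\eta\|_H+\|\eta\|_H^2}{1-\delta}.$$

*(b) In all cases,*

$$a_t(x,u^*+\eta)\le C\Big(\|\eta\|^2+\min\big\{C_\ell\|x\|\|\eta\|,\ M\|x\|\|\eta\|^2\big\}\Big).$$

*Proof.* Shift time so that $t=0$, and let $z^*$ be an optimal trajectory starting with $(x,u^*)$. Let $(|\cdot|,\gamma,\kappa)$ be certificate $0$ if $C_\ell\le L_0$, and certificate $J$ otherwise.

Define a trajectory $z$ that starts with $(x,u^*+\eta)$ and then plays $u_s=u_s^*+\kappa(\xi_s)$, where $\xi_s=x_s-x_s^*$. The difference $e=z-z^*$ has $e_0=(0,\eta)$ and $e_s=(\xi_s,\kappa(\xi_s))$ for $s\ge1$. We have $\|\xi_1\|\le(\|B\|+1)\|\eta\|$, and for $s\ge1$,

$$\xi_{s+1}=A\xi_s+B\kappa(\xi_s)+\big[f_s(z_s^*+e_s)-f_s(z_s^*)\big].$$

The bracket has norm at most $C_\ell\|e_s\|$, so (5) gives $|\xi_{s+1}|\le\gamma|\xi_s|$. Therefore $\|e\|_c\le C\|\eta\|$. Since $z$ is one possible continuation after the action $u^*+\eta$,

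$$0\le a_0(x,u^*+\eta)\le\|z^*+e\|_c^2-\|z^*\|_c^2=2\langle z^*,e\rangle_c+\|e\|_c^2 . \tag{10}$$

*Part (a).* Here $\kappa$ is the LQR. Thus $e$ is a $C_\ell$-path with initial state $0$ and $v$-sequence $(\eta,0,0,\dots)$. Lemma 2 gives $\|e\|_c^2\le\|\eta\|_H^2/(1-\delta)$, and Lemma 1 gives $\|z^*\|_c^2\le\|x\|_P^2/(1-\delta)$. Put $v^*=u^*+Kx$. Applying Lemma 2 to $\langle z^*,e\rangle_c$ in (10),

$$0\le a_0(x,u^*+\eta)\le2(v^*)^\top H\eta+\frac{2\delta\|x\|_P\|\eta\|_H+\|\eta\|_H^2}{1-\delta}.$$

This holds for every $\eta$. Taking $\eta=-sv^*$ and letting $s\downarrow0$ shows that $\|v^*\|_H\le\delta\|x\|_P/(1-\delta)$. Substituting this bound back proves (a).

*Part (b), first entry of the minimum.* If $C_\ell\le L_0$, use (a) and $\delta(C_\ell)\le3pC_\ell$. Otherwise $1\le C_\ell/L_0$, and (10) gives the bound $C(\|x\|\|\eta\|+\|\eta\|^2)$, which then suffices.

*Part (b), second entry.* Let $M<\infty$. We track the reflected sequence $z^*-e$. Define a trajectory $z'$ that starts with $(x,u^*-\eta)$ and for $s\ge1$ plays

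$$u_s'=u_s^*-\kappa(\xi_s)+\kappa(\zeta_s),\qquad\zeta_s=x_s'-x_s^*+\xi_s .$$

Then $\Delta=z'-(z^*-e)$ satisfies $\Delta_s=(\zeta_s,\kappa(\zeta_s))$ for all $s\ge0$, with $\zeta_0=0$. Moreover,

$$\begin{aligned}\zeta_{s+1}=A\zeta_s+B\kappa(\zeta_s)&+\big[f_s(z_s')-f_s(z_s^*-e_s)\big]\\&+\big[f_s(z_s^*+e_s)+f_s(z_s^*-e_s)-2f_s(z_s^*)\big].\end{aligned}$$

The two brackets have norms at most $C_\ell\|\Delta_s\|$ and $M\|e_s\|^2$. By (5), $|\zeta_{s+1}|\le\gamma|\zeta_s|+CM\|e_s\|^2$. Summing over $s$ gives

$$\|\Delta\|_c\le C\sum_s|\zeta_s|\le CM\|\eta\|^2.$$

Optimality of $z^*$ gives $\|z^*\|_c\le\|z'\|_c\le\|z^*-e\|_c+\|\Delta\|_c$. Hence $\|z^*-e\|_c^2\ge\|z^*\|_c^2-2\|z^*\|_c\|\Delta\|_c$. By the parallelogram law,

$$\|z^*+e\|_c^2-\|z^*\|_c^2\le2\|e\|_c^2+2\|z^*\|_c\|\Delta\|_c\le C(1+M\|x\|)\|\eta\|^2 .$$

Together with (10), this completes the proof. ∎

## Appendix B: Proof of Theorem 1

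The feedback $\kappa(x)=-x$ gives $|x_{t+1}|\le\sqrt2L|x_t|$, so $L^*\ge1/\sqrt2$. For $L\ge1/\sqrt2$ and any $u$, an admissible $w$ gives

$$|x+u+w|=|x+u|+L\|(x,u)\|\ge\tfrac12\big(|x+u|+|x-u|\big)\ge|x| .$$

Thus $L^*=1/\sqrt2$.

Let $\widehat\pi(x)=-kx$ be the LQR of the system $x_{t+1}=x_t/2+u_t$. If $P'>0$ is its Riccati solution, then $k=P'/(2(1+P'))<1/2$. Run a deterministic policy against $f_t(x,u)=x/2$. If it always follows the black box, then $x_t=(3/2-k)^tx_0$ diverges.

Otherwise let $\tau$ be the time of its first deviation. Replace $f_t$ by $-x/2$ for all $t\ge\tau$. This changes neither the history up to $x_\tau$ nor the action $u_\tau$. From time $\tau$ on, the black box is now the unique optimal policy and has finite cost. Hence $\mathsf{ALG}>\mathsf{BB}$. ∎

## Appendix C: Stability Analysis

### C.1 Proof of Theorem 2(a)

Let $\tau\le\infty$ be the first time a test fails. For $t<\tau$, the envelope test gives $\sigma\|z_t\|^2\le2\Gamma\beta^t\|x_0\|^2$. At every time,

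$$\|x_{t+1}\|\le(\|A\|+\|B\|+1)\|z_t\|. \tag{11}$$

So if $\tau<\infty$, then $\|x_\tau\|^2\le C\beta^\tau\|x_0\|^2$.

The index $j_t$ is nondecreasing and at most $J$. The times $t\ge\tau$ therefore split into at most $J+1$ intervals on which it is constant. If $j_{t+1}=j_t=j$, the residual at time $t$ has norm at most $L_j\|z_t\|$, so $|x_{t+1}|_j\le\gamma_j|x_t|_j$. At each of the at most $J$ other steps, (11) gives $\|x_{t+1}\|\le C\|x_t\|$. Since the norms are equivalent,

$$\|z_t\|\le C\Big(\max_{j\le J}\gamma_j\Big)^{t-\tau}\beta^{\tau/2}\|x_0\|\qquad(t\ge\tau). \tag{12}$$

With $\gamma=\max\{\sqrt\beta,\gamma_0,\dots,\gamma_J\}$, we obtain $\|z_t\|\le C\gamma^t\|x_0\|$ for all $t$. Hence $\mathsf{ALG}\le C\|x_0\|^2$, while $\mathsf{OPT}\ge\sigma\|x_0\|^2$. ∎

### C.2 Proof of Theorem 2(b)

Let $\mathbb B$ be the open Euclidean unit ball of $\mathbb R^n$. For $\theta=(L,\gamma)\in(0,\infty)^2$, define

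$$\operatorname{Pre}_\theta(S)=\big\{x:\ \exists u\ \text{ such that }Ax+Bu+w\in\gamma S\ \text{ for all }\|w\|\le L\|(x,u)\|\big\},$$

$$S_0^\theta=\mathbb B,\qquad S_{k+1}^\theta=\operatorname{conv}\big(\mathbb B\cup\operatorname{Pre}_\theta(S_k^\theta)\big).$$

*Step 1: properties of these sets.* The map $\operatorname{Pre}_\theta$ is monotone and preserves symmetry about the origin. It preserves boundedness, because a ball of radius $L\|(x,u)\|$ must fit inside $\gamma S$. It also preserves convexity. Indeed, if $z=\alpha z_1+(1-\alpha)z_2$ and $\|w\|\le L\|z\|$, the triangle inequality lets us write $w=\alpha w_1+(1-\alpha)w_2$ with $\|w_i\|\le L\|z_i\|$.

Next we show by induction that $O_k=\{(x,\theta):x\in S_k^\theta\}$ is open. Suppose $O_k$ is open and $u$ witnesses $x\in\operatorname{Pre}_\theta(S_k^\theta)$. The continuous map

$$(x',\theta',\omega)\mapsto\Big(\big(Ax'+Bu+L'\|(x',u)\|\,\omega\big)/\gamma',\ \theta'\Big),\qquad\theta'=(L',\gamma'),$$

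sends the compact set $\{(x,\theta)\}\times\overline{\mathbb B}$ into $O_k$. So the same $u$ is a witness for all $(x',\theta')$ near $(x,\theta)$. Openness passes to the convex hull by translating each point of a finite convex combination by $x'-x$.

Thus the sets $S_k^\theta$ and $\operatorname{Pre}_\theta(S_k^\theta)$ are open, bounded, convex and symmetric. They contain $0$ and increase with $k$.

*Step 2: for $\theta=(C_\ell,1)$, the union $S=\bigcup_kS_k^\theta$ is not $\mathbb R^n$.* Suppose it is. By compactness, $2\overline{\mathbb B}\subset S_k^\theta$ for some $k\ge1$. Since $O_k$ is open, also $2\overline{\mathbb B}\subset S':=S_k^{\theta'}$ for some $\theta'=(L',\gamma')$ with $L'>C_\ell$ and $\gamma'<1$.

Let $T=\operatorname{Pre}_{\theta'}(S_{k-1}^{\theta'})$. On unit vectors, the support functions satisfy $2\le h_{S'}=\max\{1,h_T\}$, so $h_{S'}=h_T$. Open convex sets with the same support function coincide. Hence

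$$S'=T\subset\operatorname{Pre}_{\theta'}(S').$$

Let $|\cdot|$ be the norm whose open unit ball is $S'$, and fix $\gamma''\in(\gamma',1)$. For $x\ne0$, put $s=\gamma'/(\gamma''|x|)$. Then $sx\in S'$, so it has a witness $u$. Set $\kappa(x)=u/s$ and $\kappa(0)=0$. By scaling, (5) holds with $L'$ and $\gamma''$.

In particular, a Euclidean ball of radius $L'\|\kappa(x)\|$ lies inside $\gamma''|x|S'$, so $\|\kappa(x)\|/\|x\|$ is bounded. We have built an $L'$-certificate with $L'>C_\ell\ge L^*$, a contradiction.

*Step 3: the residuals.* Choose $x_0\notin S$. Suppose $x_t\notin S$ and the policy plays $u_t$. The compact ball $\{Ax_t+Bu_t+w:\|w\|\le C_\ell\|z_t\|\}$ is not contained in $S$. Otherwise it would lie in some $S_k^\theta$, which would give $x_t\in S_{k+1}^\theta$.

Pick an admissible $w_t$ with $x_{t+1}\notin S$, and set $f_t(z)=w_t\,z_t^\top z/\|z_t\|^2$. This defines $f\in\mathcal F(C_\ell)$. Since the policy is deterministic, it follows the constructed trajectory under this $f$. The trajectory avoids $S\supset\mathbb B$, so $\|x_t\|\ge1$ for all $t$. ∎

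## Appendix D: Competitive Ratio Analysis

As before, $\tau$ is the first time a test fails. Let $\widehat z$ be the trajectory of the black box alone. It agrees with the trajectory of the algorithm up to the state $x_\tau$. If $\tau=\infty$, then $\mathsf{ALG}=\mathsf{BB}$.

### D.1 Proof of Theorem 4

Write $\bar\delta=\delta(\bar L)\le1/(6\sqrt p)$ and $r=3\bar\delta$. Then $\bar\delta+pr^2\le\frac16+\frac14<\frac12$. Since $C_\ell\le L_0$, we have $j_t=0$ throughout, so the fallback is the LQR. Every action played therefore satisfies $\|v_t\|_H\le r\|x_t\|_P$.

*Step 1: at a switch, the deviation test fails.* Here $\beta=1-1/(2p)$, so Lemma 1 gives

$$\|x_{t+1}\|_P^2\le\|x_t\|_P^2-c(z_t)/2\le\beta\|x_t\|_P^2 .$$

If $\widehat u_t$ passes the deviation test, Lemma 1 also gives $c(x_t,\widehat u_t)\le2\|x_t\|_P^2\le\Gamma_0\beta^t\|x_0\|^2$. It then passes the envelope test too.

*Step 2: comparison with the black box.* Let $\tau<\infty$. Let $z^{\rm L}$ and $z^{\rm B}$ be the continuations from $(\tau,x_\tau)$ under the LQR and under the black box. Suppose that $\|z^{\rm B}\|_c\le\|z^{\rm L}\|_c$.

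Then $e=z^{\rm B}-z^{\rm L}$ is an $\bar L$-path with initial state $0$, and the $v$-sequence of $z^{\rm L}$ vanishes. By Lemma 2,

$$\|e\|_c^2\le-2\langle z^{\rm L},e\rangle_c\le2\bar\delta\|z^{\rm L}\|_c\|e\|_c .$$

The first term of the $v$-sequence of $e$ is $\widehat u_\tau+Kx_\tau$. So Lemmas 2 and 1 yield

$$\|\widehat u_\tau+Kx_\tau\|_H\le\sqrt{1+\bar\delta}\,\|e\|_c\le2\bar\delta\sqrt{\frac{1+\bar\delta}{1-\bar\delta}}\,\|x_\tau\|_P\le3\bar\delta\|x_\tau\|_P .$$

This contradicts Step 1. Hence $\mathsf{ALG}\le\mathsf{BB}$.

*Step 3: comparison with the optimum.* Let $z$ be the trajectory of the algorithm, let $z^*$ be an optimal one, and put $e=z-z^*$. We have $\sum_t\|v_t\|_H^2\le pr^2\|z\|_c^2$. By Lemma 2, $\sum_t\|v_t-v_t^*\|_H^2\le(1+\bar\delta)\|e\|_c^2$. A second use of Lemma 2 gives

$$\langle z,e\rangle_c\le s\|z\|_c\|e\|_c,\qquad s=r\sqrt{p(1+\bar\delta)}+\bar\delta.$$

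Therefore

$$\mathsf{ALG}-\mathsf{OPT}=2\langle z,e\rangle_c-\|e\|_c^2\le s^2\,\mathsf{ALG}.$$

Since $s^2\le(3\sqrt{7/6}+1)^2p\bar\delta^2\le18p\bar\delta^2\le1/2$, the first claim follows.

*Step 4: dependence on $\varepsilon$.* Lemma 4(a) with $\|\eta\|\le\varepsilon\|\widehat x_t\|$ gives $a_t(\widehat z_t)\le b\,c(\widehat z_t)$. By Step 2 and Lemma 3, $\mathsf{ALG}\le\mathsf{BB}\le\mathsf{OPT}/(1-b)$. ∎

### D.2 Proof of Theorem 3

*Proof of (6).* For $\bar L\le L_0$, this follows from Theorem 4 and $\delta(\bar L)\le3p\bar L$. Let $\bar L>L_0$. Theorem 2(a) gives $\mathsf{ALG}\le C\,\mathsf{OPT}\le(C/L_0^2)\bar L^2\,\mathsf{OPT}$, which is the second bound.

For the first bound we may assume $\tau<\infty$. Only the envelope test is in use, so it fails at $\tau$. By Lemma 3, $c(\widehat z_t)\ge(\sigma/\Gamma)V_t(\widehat x_t)$. Thus

$$V_{t+1}(\widehat x_{t+1})=V_t(\widehat x_t)-c(\widehat z_t)+a_t(\widehat z_t)\le\beta V_t(\widehat x_t)+a_t(\widehat z_t).$$

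Iterating this inequality and using (9),

$$2\Gamma\beta^\tau\|x_0\|^2<c(\widehat z_\tau)\le V_\tau(\widehat x_\tau)+a_\tau(\widehat z_\tau)\le\Gamma\beta^\tau\|x_0\|^2+\mathsf{BB}-\mathsf{OPT}.$$

So $\Gamma\beta^\tau\|x_0\|^2<\mathsf{BB}-\mathsf{OPT}$. The algorithm pays at most $\mathsf{BB}$ before time $\tau$. By (12), it pays at most $C\beta^\tau\|x_0\|^2$ from then on. Hence $\mathsf{ALG}-\mathsf{OPT}\le C(\mathsf{BB}-\mathsf{OPT})$.

*Proof of (7).* For finite $\varepsilon$, Lemma 4(b) provides a constant $C'$ with

$$a_t(\widehat z_t)\le C'\big(\varepsilon^2+\min\{C_\ell\varepsilon,\ M\|\widehat x_t\|\varepsilon^2\}\big)\,c(\widehat z_t). \tag{13}$$

Choose $\varepsilon_0\in(0,1]$ with $C'(\varepsilon_0^2+\varepsilon_0)\le1/2$.

Suppose first that $\varepsilon\le\min\{\varepsilon_0,\bar L\}$, so that $\mu=\varepsilon$. Since $C_\ell\le1$, Lemma 3 and (13) give $\mathsf{BB}\le2\,\mathsf{OPT}$. In particular, $\|\widehat x_t\|^2\le2\Gamma\|x_0\|^2/\sigma$ for all $t$. Summing (13) and using (9),

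$$\mathsf{BB}-\mathsf{OPT}\le C\big(\mu^2+\min\{C_\ell\mu,\ M\|x_0\|\mu^2\}\big)\mathsf{OPT}.$$

The first bound in (6) now gives (7).

In the remaining case, $\mu\ge\min\{\varepsilon_0,\bar L\}\ge\varepsilon_0\bar L$. The second bound in (6) then gives $\mathsf{ALG}-\mathsf{OPT}\le C\mu^2\,\mathsf{OPT}$. ∎

## Appendix E: Proof of Theorem 5

Replacing $x_0$, $f(z)$ and $\widehat\pi(x)$ by $sx_0$, $sf(z/s)$ and $s\widehat\pi(x/s)$ multiplies all costs by $s^2$. It preserves $C_\ell$ and $\varepsilon$ and divides $M$ by $s$. We may therefore assume $\|x_0\|=1$ and $M\ge1$. In this appendix, constants depend only on $A,B,Q,R$ and $x_0$.

### E.1 Residuals with a prescribed value function

We work in the coordinates $(x,v)$, in which $y=Fx+Bv$ with $F=A-BK$. From $HK=B^\top PA$ we get $RK=B^\top PF$, and so $A=(I+BR^{-1}B^\top P)F$. Thus $Ax_0\ne0$ implies $Fx_0\ne0$. Choose $d\in(0,1/2]$ such that $\|y\|_P\ge\|Fx_0\|_P/2$ on

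$$D=\{(x,v):\|x-x_0\|\le d,\ \|v\|_H\le d\}.$$

Fix smooth functions $\vartheta(x)$ and $\chi(v)$ with values in $[0,1]$, compactly supported in $\{\|x-x_0\|<d\}$ and $\{\|v\|_H<d\}$ respectively. Choose them so that $\vartheta(x_0)=1$, and $\chi(v)=1$ for $\|v\|_H\le d/2$. Fix $g\in\mathbb R^m$ with $\|g\|_H=1$.

Let $h\in(0,h_0]$ and $\ell\in[0,h_0]$, where $h_0\le d/2$ is a small constant chosen below. Define

$$q_\pm(x)=\pm h\,\vartheta(x)\,g,\qquad\varphi(v)=\sqrt{\|v\|_H^2+h^2}-h,$$

$$\psi_\pm(x,v)=\chi(v)\Big[\|v-q_\pm(x)\|_H^2-\|v\|_H^2+\ell\,\vartheta(x)\,\varphi\big(v-q_\pm(x)\big)\Big].$$

The functions $\psi_\pm$ are smooth and compactly supported in the interior of $D$. We have $0\le\varphi(v)\le\|v\|_H$, $\|\nabla\varphi\|\le C$ and $\|\nabla^2\varphi\|\le C/h$. It follows that

$$|\psi_\pm|+\|\nabla\psi_\pm\|\le C(h+\ell),\qquad\|\nabla^2\psi_\pm\|\le C(h+\ell/h).$$

Choose $h_0$ so that $|\psi_\pm|\le\|y\|_P^2/2$ on $D$. Define the time-invariant residuals

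$$f_\pm=\Big(\sqrt{1+\psi_\pm/\|y\|_P^2}-1\Big)\,y\ \text{ on }D,\qquad f_\pm=0\ \text{ elsewhere}.$$

They are smooth, and they vanish at the origin because $\|x\|\ge1/2$ on $D$. Since $\|y\|_P$ is bounded above and away from zero on $D$, the chain rule gives a constant $C_1$ such that, in the original coordinates $(x,u)$,

$$\|\nabla f_\pm\|\le C_1(h+\ell),\qquad\|\nabla^2f_\pm\|\le C_1(h+\ell/h). \tag{14}$$

By construction, $\|y+f_\pm\|_P^2=\|y\|_P^2+\psi_\pm$ everywhere. With (4), this gives

$$c(z)+\|y+f_\pm\|_P^2-\|x\|_P^2=\alpha_\pm(x,v), \tag{15}$$

where

$$\alpha_\pm=(1-\chi)\|v\|_H^2+\chi\Big[\|v-q_\pm\|_H^2+\ell\,\vartheta\,\varphi(v-q_\pm)\Big].$$

The function $\alpha_\pm$ is nonnegative and vanishes exactly when $v=q_\pm(x)$.

Sum (15) along a trajectory starting from any state $x$. Finite cost forces $x_t\to0$, so every trajectory costs at least $\|x\|_P^2$. The policy $\pi_\pm^*(x)=-Kx+q_\pm(x)$ costs at most this amount. Hence $V_t(x)=\|x\|_P^2$, the policy $\pi_\pm^*$ is optimal, and the advantage is $\alpha_\pm$.

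Since $H\succeq\sigma I$ and $\|x\|\ge1/2$ on the support of $\vartheta$,

$$\|\pi_\pm^*(x)+Kx\|\le\frac{2h}{\sqrt\sigma}\,\|x\|\qquad\text{for all }x. \tag{16}$$

Put $c_1=\min\{h_0,\ 1/(2C_1),\ \sqrt\sigma/2\}$.

### E.2 Proof of part (a)

We may assume $\nu>0$. Take $h=c_1\nu$ and $\ell=c_1\min\{C_\ell,Mh\}$. Since $\nu\le C_\ell\le1\le M$, (14) shows that $f_\pm\in\mathcal F(C_\ell,M)$. By (16), the black box $\widehat\pi(x)=-Kx$ is $\varepsilon$-consistent for both residuals. The first action of the policy has the same distribution in the two instances.

Since $\varphi$ is convex and even,

$$\varphi(v-hg)+\varphi(v+hg)\ge2\varphi(hg)=2(\sqrt2-1)h\ge h/2 .$$

Where $\chi(v)<1$, we have $\|v\|_H^2\ge d^2/4\ge\ell h$. Therefore

$$\alpha_+(x_0,v)+\alpha_-(x_0,v)\ge\ell h/2\qquad\text{for all }v.$$

By (9), one of the two instances satisfies

$$\mathsf{ALG}-\mathsf{OPT}\ge\frac{\ell h}{4}\ge\frac{c_1^3}{4}\min\{C_\ell\nu,\ M\nu^2\}.$$

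Dividing by $\mathsf{OPT}\le\|P\|$ proves (a).

### E.3 Proof of part (b)

We may assume $\mu>0$. Take $h=c_1\mu$, $\ell=0$ and $\widehat\pi=\pi_+^*$. By (14), $f_+\in\mathcal F(\bar L,M)$, and the black box is $0$-consistent for $f_+$. By (16), it is $\varepsilon$-consistent for $f=0$, where the advantage is $\|v\|_H^2$.

Again the first action has the same distribution in both instances. For every $v$,

$$\alpha_+(x_0,v)+\|v\|_H^2=2(1-\chi)\|v\|_H^2+\chi\big(\|v-hg\|_H^2+\|v\|_H^2\big)\ge h^2/2 .$$

By (9), the two expected regrets sum to at least $c_1^2\mu^2/2$. Both optimal costs equal $\|x_0\|_P^2\le\|P\|$. This proves (b), and $c_0=c_1^3/(4\|P\|)$ serves for both parts. ∎
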